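# CENTRAL LIMIT THEOREMS WITH POLYNOMIAL BUDGETS FOR SINGLE-RUN OPTIMIZATION OF OPEN MONOTONE QUEUEING NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbation analysis Robbins-Monro single run (PARMSR) algorithm is analyzed for open monotone networks, which need never empty. These include generalized Jackson networks with feedback and multiserver stations, and production lines with blocking. We assume one renewal input with a uniform component, exponential moments, bounded service densities, uniform stability, linear holding costs, and an objective that is unimodal and locally quadratic in a quantitative sense. The gradient estimates are subject to a growing cap, which acts finitely often. For every rule that updates at least once per $L$ customers, the normalized error after $N$ customers is within $(BL)^C N^{-c}$ of a normal law that does not depend on the rule. Here $B$ measures the size of the problem, and the exponents depend only on the margin in the step size condition. For Jackson networks, $B$ is polynomial in the number of servers, the mean route length, the inverse spare capacity and the regularity constants. Updating only when the network empties gives the same limit if the probability of emptiness is bounded below, but can require a budget exponential in the number of stations.

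**Key words.** perturbation analysis, stochastic approximation, queueing networks, coupling, central limit theorems

**AMS subject classifications.** 62L20, 60K25, 60F05, 90B15

## 1 Introduction

Single-run optimization adjusts the parameters of a system while the system is running, using gradient estimates supplied by infinitesimal perturbation analysis (IPA); see [13, 18]. The resulting PARMSR algorithm has the form

$$\theta\leftarrow\Pi_D(\theta-\text{step size}\times\text{IPA estimate}),$$

where $\Pi_D$ is the projection on the set $D$ of admissible parameters. One can update after a fixed number of customers, or wait for a regeneration. Tang, L'Ecuyer and Chen [20] proved that, for the $GI/GI/1$ queue with optimal step sizes, the two choices have the same limit law as a function of the number of customers observed.

The main argument for fixed observation periods, however, concerns networks with many nodes, where regenerations are rare or cannot be identified. This case is left open at the end of [20]. The IPA accumulators of a large network may never be reset together, and it is not evident how long they remember old parameter values. Each update can also change the order of later events. Moreover, a limit theorem says little about a large network if it takes effect only after exponentially many customers.

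Several lines of work bear on the problem. Convergence for regenerative systems is proved in [7], and central limit theorems with averaging for one-dependent regenerative processes in [19]. Consistency of steady-state IPA is established under regenerative hypotheses in [10], and for tandem networks without them in [21]. Li, Liang, Chen and Zhang [16] obtain finite-time bounds and a functional central limit theorem, and Che, Dong and Tong [6] obtain finite-time bounds. Both assume a contraction property of the underlying Markov chain, and their queueing applications have one station. Finite-time IPA bounds for the $G/G/c$ queue are given in [9]. Stationary regimes of monotone networks were constructed by Baccelli and Foss [1, 2]. Relaxation times that are polynomial or better in the dimension are known for reflected Brownian motion [4, 5]. We know of no earlier polynomial budget guarantee for the PARMSR algorithm in generalized Jackson networks.

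This paper gives such a guarantee for open monotone networks, under conditions (A1)–(A6) below and with a growing cap on the estimates. No mixing or regeneration hypothesis is needed for it.

The main step is to show that stability forces IPA to forget. Suppose that a chain of back-to-back services, begun $n$ customers ago, is still alive. Lengthening any of the last $n$ interarrival times would then reduce the present backlog. By integration by parts, the backlog has a covariance of order $n\,\mathrm P\{\text{alive}\}$ or more with a centered sum of $n$ independent variables. Stability bounds this covariance by a multiple of $\sqrt n$. Long chains are therefore unlikely, and no exponential factor in the number of nodes appears.

Integration by parts is the familiar link between IPA and likelihood ratios [15]. Related covariance identities control maximizing paths in last-passage percolation [3], and spreading a small shift over many variables is the idea of Mermin-Wagner arguments such as those in [8]. From [1, 2] we take the representation of Jackson networks by routes and the saturation bound. Integrating a path derivative between two initial conditions follows the approach of [5].

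Section 2 describes the networks and states the result on the memory of IPA. Section 3 gives the central limit theorem with its error bound. Section 4 compares it with updating at emptying times, and Section 5 concludes. The proofs are in the appendix.

## 2 Perturbation Analysis in an Open Network with Many Nodes

Customer $n\in\mathbb Z$ arrives at time $A_n$, and the interarrival times $v_n=A_{n+1}-A_n>0$ are i.i.d. We call $[A_n,A_{n+1})$ *slot* $n$. Customers bring i.i.d. *plans*, with values in a countable set. The plan of customer $n$ specifies a finite nonempty set $E_n$ of *tasks*, each with a type $i(e)$ and a real weight $h_e$. Each task also has its own uniform random variable $u_e$. The interarrival times, plans and uniforms are independent.

The parameter $\theta$ lies in a compact convex set $D\subset\mathbb R^d$ with nonempty interior. A task started under parameter $\theta$ lasts $x_e(\theta)=x_{i(e)}(\theta,u_e)>0$. Its completion time is denoted by $T_e$. Put $\bar x_e=\sup_{\theta\in D}x_e(\theta)$.

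A *transition* is an arrival or the completion of a task. The *network started at* $m$ receives customers $m,m+1,\dots$ In it, each task $e$ has a family $\mathcal S_e^m$ of finite sets of transitions, and starts as soon as all the transitions in one of these sets have occurred. The families are shift-invariant functions of the plans. We call the network *monotone* if the following hold.

**(M1).** For $e\in E_n$, each member of $\mathcal S^m_e$ contains arrival $n$. For every $n'\ge n$, the members that involve only customers $m,\dots,n'$ are determined by the plans of those customers.

**(M2).** If only customers $m,\dots,n$ arrive, all their tasks are eventually completed.

**(M3).** Once all transitions of customers $m,\dots,k-1$ have occurred, the starting rules of later tasks are those of the network started at $k$.

This is a task-level version of the monotone-separable framework of [2]; see also [11, 14].

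Cost accrues at a rate equal to the total weight of the unfinished tasks of the customers who have arrived. With a known control cost $\Psi$, the objective is

$$J(\theta)=\Psi(\theta)+\lim_{n\to\infty}\frac1n\,\mathrm E[\text{cost accrued in slots }0,\dots,n-1],$$

for the network started at $0$ with fixed parameter $\theta$.

*Generalized Jackson networks.* Station $i$ has $\kappa_i$ servers and a first-come-first-served queue. Entry stations are i.i.d., and routing is Markovian with matrix $\mathbf p$. A plan is a route, with one task per visit. List the tasks of station $i$ by customer, and then by position on the route. The $j$th task on the list starts when station $i$ has had at least $j$ arrivals and $j-\kappa_i$ completions. Its completion sends a customer to the next station on that task's route. Let $h_e$ be the holding cost of the station of $e$ minus that of its destination, with cost zero outside the network. The cost rate is then the usual weighted sum of queue lengths.

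*Lines with blocking.* There are $K\ge2$ single-server stations in series, and station $i\ge2$ holds at most $R_i\ge1$ customers. Task $(n,i)$ waits for arrival $n$ and for those of $(n,i-1)$, $(n-1,i)$ and $(n-R_{i+1},i+1)$ that exist. Giving weight one to the last task and zero to the others yields the mean system time.

A single constant $B\ge3$ will measure the size of the problem.

**(A1).** $\mathrm Ev_0=1$ and $\mathrm Ee^{v_0/B}\le2$. The law of $v_0$ dominates $B^{-1}$ times Lebesgue measure on some interval of length $1/B$.

**(A2).** For each $i$ and $\theta$, the variable $x_i(\theta,u)$ has a density bounded by $B$. There is a function $y(u)\ge1$ that bounds $x_i(\cdot,u)$, the norm of its gradient, and the Lipschitz constant of its gradient on $D$, for every $i$. The variables $y_n=\sum_{e\in E_n}y(u_e)$ satisfy $\mathrm Ee^{y_0/B}\le2$.

**(A3).** The dimension $d$, the diameter of $D$, the numbers $|h_e|$, and the norm and Lipschitz constant of $\nabla\Psi$ are at most $B$.

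**(A4).** Let $s_b$ be the mean time needed to clear $b$ customers who arrive together at an empty network, with durations $\bar x_e$. Then $s_b\le b-1/B$ for some $b\le B$.

These conditions remain true when $B$ is increased. Condition (A4) holds for some $B$ exactly when $\lim s_b/b<1$. This is the saturation rule of [2] for the durations $\bar x_e$. In the two examples, it holds with a polynomial constant.

**Proposition 2.1** *Both examples satisfy (M1)–(M3).*

*(i) Suppose that a generalized Jackson network has at most $B$ servers, and that the mean remaining route length from each station is at most $B$. Suppose that (A2) holds with its last requirement replaced by $\mathrm Ee^{y(u)/B}\le2$. Let $\lambda_i$ be the mean number of visits to station $i$ per customer, and suppose that $\lambda_i\,\mathrm E\sup_\theta x_i(\theta,u)\le\kappa_i-1/B$ for all $i$. Then (A2) and (A4) hold with $B^C$ in place of $B$, for a universal constant $C$.*

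*(ii) For a line with blocking, let $R=\sum_{i\ge2}R_i$. If $\rho=\lim s_b/b<1$, then (A4) holds whenever $B\ge1+(R+1)/(1-\rho)$.*

We now describe IPA. The *trigger* of a task is the transition that occurs at the instant when it starts, with ties broken in a fixed order. Following triggers backwards from $e$ gives a *chain* of tasks, including $e$, that leads to an arrival. The index of that arrival is the *root* of $e$. Thus

$$T_e=A_{\mathrm{root}(e)}+\sum_{e'\in\mathrm{chain}(e)}x_{e'}.\tag{2.1}$$

The accumulator of $e$ is $\alpha_e=\sum_{e'\in\mathrm{chain}(e)}\nabla x_{e'}$, where each gradient is evaluated at the parameter under which $e'$ started. It is computed on line by adding $\nabla x_e$ to the accumulator of the trigger. If $\theta_n$ is in force during slot $n$, the estimate for that slot is

$$G_n=\nabla\Psi(\theta_n)+\sum_{e:\ A_n\le T_e<A_{n+1}}h_e\alpha_e.\tag{2.2}$$

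For fixed $\theta$, let $X_n^m$ be the *record* of slot $n$ in the network started at $m$. It consists of the tasks of customers up to $n$ that are unfinished at $A_n$, and the completion times and accumulators of those that end in the slot. Indices are measured from $n$, and times from $A_n$.

**Theorem 2.1** *There are universal constants $c,C>0$ such that the following holds for every monotone network satisfying (A1)–(A4). For each $\theta\in D$, there is a stationary ergodic sequence of records $X_n^\infty$ with*

$$\mathrm P\{X_n^m\ne X_n^\infty\}\le e^{-(n-m)^c}\qquad\text{whenever }n-m\ge B^C.\tag{2.3}$$

*The objective $J$ exists and is continuously differentiable. If $G_n^\infty$ is the estimate computed from $X_n^\infty$, then, at fixed $\theta$,*

$$f(\theta):=\nabla J(\theta)=\mathrm EG_0^\infty=\lim_{n\to\infty}\frac1n\sum_{l=0}^{n-1}G_l\quad\text{a.s.}$$

*The series $\Gamma(\theta)=\sum_{j\in\mathbb Z}\mathrm{Cov}(G_0^\infty,G_j^\infty)$ converges absolutely, and $\|\Gamma(\theta)\|\le B^C$.*

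## 3 Central Limit Theorem for the PARMSR Algorithm with Bounded Observation Periods

Start the network at $0$, with any $\theta_0\in D$. Let $\mathcal F_k$ be generated by the plans, uniforms and interarrival times with customer indices below $k$. An *update rule* is a sequence $0=N_0<N_1<\cdots$ such that $\mathcal F_k$ determines whether $k$ is one of the $N_j$.

Let $\widehat G_n$ be the projection of $G_n$ on the ball of radius $\sqrt{n+1}$ about the origin. The parameter $\theta_n$ is constant for $N_j\le n<N_{j+1}$, and

$$\theta_{N_{j+1}}=\Pi_D\Big(\theta_{N_j}-\frac a{N_{j+1}}\sum_{n=N_j}^{N_{j+1}-1}\widehat G_n\Big).\tag{3.1}$$

Neither the network nor the accumulators are reset at updates. For $N_j=jL$, this is the usual algorithm with step size $a/(j+1)$, apart from the cap on $G_n$.

The remaining conditions are quantitative, multidimensional forms of the conditions on the objective and step sizes in [20].

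**(A5).** $D$ contains the ball of radius $1/B$ about a point $\theta^0$. There is a symmetric matrix $H$, with $\|H\|\le B$, such that $|f(\theta)-H(\theta-\theta^0)|\le B|\theta-\theta^0|^2$ on $D$.

**(A6).** $0<a\le B$, and for some $\gamma\in(0,1/8]$,

$$aH\succeq(\tfrac12+\gamma)I,\qquad a\langle f(\theta),\theta-\theta^0\rangle\ge\gamma|\theta-\theta^0|^2\quad\text{on }D.$$

Let $d_{BL}(X,Z)$ be the supremum of $|\mathrm E\phi(X)-\mathrm E\phi(Z)|$ over all 1-Lipschitz functions with $|\phi|\le1$. Write $\Gamma=\Gamma(\theta^0)$ and

$$\Sigma=a^2\int_0^1t^{aH-I}\,\Gamma\,t^{aH-I}\,dt.\tag{3.2}$$

**Theorem 3.1** *Suppose that a monotone network satisfies (A1)–(A6). There are constants $c,C>0$, depending only on $\gamma$, such that for every update rule with $N_{j+1}-N_j\le L$ for all $j$, and every $N\ge3$,*

$$d_{BL}\big(\sqrt N(\theta_N-\theta^0),\ \mathcal N(0,\Sigma)\big)\le(BL)^CN^{-c}.\tag{3.3}$$

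*Moreover $\|\Sigma\|\le B^C$, and almost surely $\widehat G_n=G_n$ for all large $n$.*

**Corollary 3.1** *Suppose that (A1)–(A5) hold and that $\langle f(\theta),\theta-\theta^0\rangle\ge|\theta-\theta^0|^2/B$ on $D$. Take $a=B$ and any update rule with periods at most $L$. For a universal constant $C$ and all $\varepsilon\in(0,1)$,*

$$\mathrm P\{|\theta_N-\theta^0|>\varepsilon\}\le\varepsilon\qquad\text{whenever }N\ge(BL/\varepsilon)^C.$$

**Proof.** The hypotheses imply $H\succeq I/B$, so (A6) holds with $\gamma=1/8$. Apply (3.3) to $\phi(x)=\min\{1,(|x|-\varepsilon\sqrt N+1)^+\}$, and use Chebyshev's inequality for the normal law. □

A linear change of variables makes $H=I$. Taking $a=1$ in these variables gives the covariance $H^{-1}\Gamma H^{-1}$ in the original ones. For the mean system time in a $GI/GI/1$ queue, $\Gamma$ is the variance of the sum of the estimates over a busy cycle, divided by the mean number of customers in the cycle. This recovers the optimal constant of [20].

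## 4 Comparison with the Algorithm Updated When the Network Empties

The network analogue of updating after each busy period is the *emptying rule*: $n$ is an update time exactly when customer $n$ finds the network empty. This rule may never update. That happens, for instance, in a long enough line with bounded interarrival times and service times bounded away from zero.

**Theorem 4.1** *(i) Suppose that a monotone network satisfies (A1)–(A6), and that the stationary probability of finding it empty is at least $\pi_0>0$ for all $\theta\in D$. Under the emptying rule,*

$$\sqrt N(\theta_N-\theta^0)\xrightarrow{d}\mathcal N(0,\Sigma),$$

*with $\Sigma$ given by (3.2).*

*(ii) Consider $K$ exponential single-server queues in series, with mean service times $\theta\in[1/4,3/4]^K$ and Poisson arrivals of rate one. Let $J$ be the mean system time plus $\sum_i1/\theta^{(i)}$, and let $a=1/32$. For updates every $L$ customers, the distance in (3.3) is at most $(2KL)^CN^{-c}$, with universal constants. Under the emptying rule,*

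$$\mathrm P\{\theta_N=\theta_0\}\ge1-N(4/5)^K.$$

Thus the asymptotic tie found in [20] persists in these networks whenever they empty with probability bounded below. It can nevertheless conceal an exponential difference in budgets. In part (ii), the fixed-period algorithm reaches its normal regime after polynomially many customers. For large $K$, the other algorithm is then unlikely to have made its first update.

## 5 Conclusion

Under (A1)–(A4), an open monotone network and its IPA accumulators forget their past in a time polynomial in $B$. Under the additional conditions (A5)–(A6), the transient effects of updating are small enough to give a central limit theorem with a polynomial error bound, for every rule with bounded observation periods.

The exponents have not been optimized. Our assumptions of exponential moments, service densities and linear holding costs are more restrictive than those of [20] for a single queue. Closed networks are not covered, because the argument perturbs the external arrivals. Neither are multiclass priority networks, which are not monotone in general.

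## 6 Appendix

Fix $N\ge3$ and put $\Lambda=B\log N$. The letters $c,C$ denote positive constants that may change from line to line. They are universal, except that they may depend on $\gamma$ in the proof of Theorem 3.1. Since $\Lambda\ge3$, numerical factors can be absorbed in $\Lambda^C$.

We use the following consequence of Bernstein's inequality and a union bound.

**(B)** Consider at most $B^C$ i.i.d. sequences, whose terms satisfy $\mathrm E\exp(|X|/B^C)\le2$. With probability at least $1-N^{-50}$, every run of $t$ consecutive terms among the first $\Lambda^CN$ of any sequence has a sum within $\Lambda^{C'}\sqrt t$ of its mean. Here $C'$ depends only on $C$.

A task is *in service* at time $t$ if it starts at or before $t$ and ends after $t$. The service intervals of the chain of $e$ cover $[A_{\mathrm{root}(e)},T_e)$. This has the following consequence.

**(C)** If a task ends after $A_n$ and has root less than $k\le n$, then some task in service at $A_n$ has root less than $k$.

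**Lemma 6.1** *Fix the plans and admit only customers $m,\dots,n$. Each $T_e$ is a continuous, piecewise affine, nondecreasing function of the arrival times and durations. Changing the durations changes $T_e$ by at most the sum of the absolute changes. Admitting later customers does not increase $T_e$, and changes nothing before $A_{n+1}$.*

**Proof.** Choose one starting set for each task so that the resulting precedence graph is acyclic. By induction along the graph, $T_e$ is at most the maximum, over paths leading to $e$, of an arrival time plus the durations on the path. The sets that actually start the tasks form such a choice, by (M2), and give equality. Hence $T_e$ is the minimum of these maxima over finitely many choices. This proves the first two assertions. The same induction applies when later customers are present, and the final assertion follows from (M1). □

When the inputs move along a line, $T_e$ equals at each point the affine function (2.1) attached to its chain. There are finitely many such functions. Apart from finitely many points, the derivative of $T_e$ is therefore obtained by differentiating (2.1), however ties are broken.

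**Lemma 6.2** *There are an integer $M_0\le\Lambda^C$ and an event $\Omega_0$, of probability at least $1-N^{-50}$, on which the following hold for all $0\le m\le k\le n\le N$ and all durations $x_e\le\bar x_e$. First, $y_n\le\Lambda^C$. Second, with customers $m,\dots,n$ admitted, all tasks of customers up to $k$ end before $A_k+\Lambda^C$, and before $A_{k+M_0}$ if $k+M_0\le N$. Third,*

$$W:=\sum_{e\in E_m\cup\dots\cup E_n}(T_e-A_n)^+\le\Lambda^C.$$

*In addition, $\mathrm E[W;\Omega_0^c]\le\Lambda^CN^{-20}$.*

**Proof.** The first assertion follows from (B). For the second, Lemma 6.1 lets us take $n=k$ and $x_e=\bar x_e$. Divide the customers into consecutive groups of size $b$, with a possibly incomplete last group. Delay each group until all its members have arrived and the previous group has been cleared.

By (M3), the full groups pass through a single-server queue with i.i.d. service times of mean $s_b$ and interarrival times of mean $b$. The service time of a group is at most the sum of its $y_l$. By Lindley's formula and (B), the last completion occurs no later than

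$$A_k+\Lambda^C+\max_{t\ge0}(-t/B+\Lambda^C\sqrt t)\le A_k+\Lambda^{C'}.$$

By monotonicity, this also holds without the delays. Fact (B) gives $A_{k+t}-A_k\ge t-\Lambda^C\sqrt t$, which provides $M_0$. Only the last $M_0$ customers contribute to $W$, and the third assertion follows.

Finally, (2.1) always gives $W\le(y_0+\dots+y_N)^2$. The last assertion follows from the Cauchy-Schwarz inequality. □

Put $M=\lceil\Lambda^{C_0}\rceil\ge M_0$, where $C_0$ is any sufficiently large fixed constant. Subsequent constants may depend on $C_0$. The next lemma is the main step.

**Lemma 6.3** *Let $0\le m\le k\le N-M$. Run the network started at $m$ with random durations $0<x_e\le\bar x_e$ that are functions of the inputs other than $(v_l)_{l\ge k}$. Move the arrivals $m,\dots,k-1$ earlier by a fixed amount $s\ge0$. Then*

$$\mathrm P\{\text{some task in service at }A_{k+M}\text{ has root}<k\}\le\Lambda^CN^{-20}.$$

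**Proof.** Let $I=[t_0,t_0+1/B]$ be the interval in (A1). Let $q\in[0,1]$ be the density of the measure $B^{-1}1_I(t)\,dt$ with respect to the law of $v_0$, chosen to vanish outside $I$. Put

$$\psi(t)=(t-t_0)(t_0+1/B-t),\qquad\tau=q\psi,\qquad\chi=q\psi'.$$

Then $0\le\tau\le1$, $|\chi|\le1$, $\mathrm E\chi(v_0)=0$ and $\bar\tau:=\mathrm E\tau(v_0)=1/(6B^4)$. Since $\psi$ vanishes at both ends of $I$, every Lipschitz function $F$ satisfies

$$-\mathrm E[\tau(v_0)F'(v_0)]=\mathrm E[\chi(v_0)F(v_0)].\tag{6.1}$$

Let $t$ be an integer to be chosen, and put $k_j=k+jt$. Let $O_j$ be the event that some task in service at $A_{k_j}$ has root less than $k$, and let $p_j=\mathrm P(O_j)$. By (C), $O_{j+1}\subset O_j$. Also, $O_j$ does not depend on $(v_l)_{l\ge k_j}$.

Take $n=k_{j+1}$ and define $W$ as in Lemma 6.2. Moving arrivals earlier preserves the bounds on $W$. For $k_j\le l<n$, formula (2.1) gives, for all but finitely many values of $v_l$,

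$$-\frac{\partial W}{\partial v_l}=\#\{e:T_e>A_n,\ \mathrm{root}(e)\le l\}\ge1_{O_{j+1}}.$$

Multiply by $1_{O_j}\tau(v_l)$, apply (6.1) with the other inputs fixed, and sum over these $t$ values of $l$:

$$\mathrm E\Big[1_{O_{j+1}}\sum_l\tau(v_l)\Big]\le\mathrm E\Big[1_{O_j}W\sum_l\chi(v_l)\Big].$$

Both sums are independent of $O_j$. Splitting according to $\Omega_0$, we see that the right side is at most $\Lambda^Cp_j\sqrt t+t\Lambda^CN^{-20}$. The left side is at least

$$t\bar\tau p_{j+1}-\mathrm E\Big[1_{O_j}\Big|\sum_l(\tau(v_l)-\bar\tau)\Big|\Big]\ge t\bar\tau p_{j+1}-p_j\sqrt t.$$

Therefore

$$p_{j+1}\le\Lambda^Ct^{-1/2}p_j+\Lambda^CN^{-20},$$

where $C$ depends neither on $t$ nor on $C_0$. Choose $t=\lceil4\Lambda^{2C}\rceil$ and iterate $\lceil20\log_2N\rceil$ times. For large $C_0$ these blocks fit within $M$ slots, and (C) completes the proof. □

Put $w=3M$. Let $\mathcal Y_n(\theta)$ be the network that admits only customers $n-w,\dots,n$ and runs at the fixed parameter $\theta$. Let $Y_n(\theta)$ be its estimate (2.2) for slot $n$. Let $g_n(\theta)$ be the smallest distance in time between one of its completions and another of its transitions, with arrival $n+1$ included. These variables are $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_{n-w}$.

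**Lemma 6.4** *For $\theta,\theta'\in D$ and $\varepsilon>0$,*

$$\mathrm P\{g_n(\theta)\le\varepsilon\}\le\Lambda^C\varepsilon,\qquad\mathrm E|Y_n(\theta)|^4\le\Lambda^C,\qquad\mathrm E|Y_n(\theta)-Y_n(\theta')|^2\le\Lambda^C|\theta-\theta'|^{1/4}.$$

**Proof.** Fix a task $e$ and all inputs other than $u_e$. This determines the starting time of $e$, the tasks that start no later than $e$, and the completion times of those other than $e$. By (A2), $T_e$ lies within $\varepsilon$ of any one of these completions, or of a given arrival, with probability at most $2B\varepsilon$. In every pair of tasks, one starts no later than the other. The mean number of pairs of transitions is at most $\Lambda^C$, which proves the first bound.

Let $\sigma=y_{n-w}+\dots+y_n$. Then $|Y_n(\theta)|\le2B\sigma^2$, which proves the second bound.

Put $\delta=|\theta-\theta'|$. If $g_n(\theta)>2\sigma\delta$, Lemma 6.1 shows that the transitions occur in the same order at both parameters. The chains then coincide, and $|Y_n(\theta)-Y_n(\theta')|\le2B\sigma^2\delta$. The opposite case has probability at most

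$$\mathrm P\{g_n(\theta)\le2\sqrt\delta\}+\mathrm P\{\sigma>\delta^{-1/2}\}\le\Lambda^C\sqrt\delta.$$

The Cauchy-Schwarz inequality gives the third bound. □

**Lemma 6.5** *Let $0\le m\le k=n-w$ and $n<N$. Run the network started at $m$ with any $\mathcal F_l$-measurable parameters $\theta_l\in D$, and put $\Delta_n=\max_{k\le l\le n}|\theta_l-\theta_k|$. Outside an event of probability $\Lambda^CN^{-10}$, the inequality*

$$g_n(\theta_k)>\Lambda^C\Delta_n+2N^{-10}\tag{6.2}$$

*implies the following. The network and $\mathcal Y_n(\theta_k)$ have the same unfinished tasks at $A_n$, and complete the same tasks in slot $n$. Every task in service during that slot has the same chain in both, with root at least $n-M$. Finally, $|G_n-Y_n(\theta_k)|\le\Lambda^C\Delta_n$.*

**Proof.** We admit only customers up to $n$, and work on $\Omega_0$.

(i) Let $x_e^*$ be the actual duration of $e$ if it starts before $A_k$, and $x_e(\theta_k)$ otherwise. These durations do not depend on $(v_l)_{l\ge k}$. Denote the corresponding completion times by $T_e^*$.

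In the actual network we may assign the duration $x_e^*$ to each task not started before $A_{n+1}$, since this does not affect slot $n$. The two sets of durations then differ only for tasks started in $[A_k,A_{n+1})$. These tasks belong to customers $k-M,\dots,n$. Lemmas 6.1 and 6.2 give $|T_e-T_e^*|\le\Lambda^C\Delta_n$.

(ii) Keep the durations $x_e^*$, and move the arrivals $m,\dots,k-1$ earlier by $s$. At a deterministic value $s_0=\Lambda^C$, the tasks of these customers end before $A_k$. By (M3), later tasks then have their completion times $T_e^{\mathcal Y}$ in $\mathcal Y_n(\theta_k)$.

By (2.1), the derivative in $s$ of the completion time of $e$ is $-1\{\mathrm{root}(e)<k\}$. Let $O(s)$ be the event in Lemma 6.3. By (C), all tasks of customers $k+M,\dots,n$ satisfy

$$0\le T_e^*-T_e^{\mathcal Y}\le\int_0^{s_0}1_{O(s)}\,ds.$$

By Lemma 6.3 and Markov's inequality, the integral is at most $N^{-10}$ outside an event of probability $\Lambda^CN^{-10}$.

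(iii) Apply Lemma 6.3 to $\mathcal Y_n(\theta_k)$, with $(k,k+2M)$ in place of $(m,k)$ and $s=0$. Outside an event of probability $\Lambda^CN^{-20}$, every task of that network that ends after $A_n$ has root at least $k+2M=n-M$.

(iv) Suppose that (6.2) holds. By (i) and (ii), the transitions of customers $k+M,\dots,n$, together with arrival $n+1$, occur in the same strict order in both networks. By Lemma 6.2, all other transitions occur before $A_{k+2M}$.

From that time on, the two networks therefore pass through the same sequence of transitions. By (M3), each of these transitions starts the same tasks in both. The chains in (iii) lie entirely in this period, so they coincide. The bound on $G_n$ now follows from (A2), (A3) and $y_l\le\Lambda^C$. □

**Proof of Theorem 2.1:**

Let $t\ge B^C$ be an integer, and take $N=\lfloor\exp(t^{c_1})\rfloor$ with $c_1=1/(4C_0)$. For large $C$, we have $w\le t$ and $2t<N$.

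For $t\le t'\le2t$, apply Lemma 6.5 with constant parameter and $n=2t$ to the networks started at $n-t$ and $n-t'$. Equal chains now give equal completion times and accumulators. Both records therefore equal that of $\mathcal Y_n(\theta)$, except on an event bounded by Lemmas 6.4 and 6.5. By shift invariance, for every $n$,

$$\mathrm P\{X_n^{n-t}\ne X_n^{n-t'}\}\le\Lambda^CN^{-10}\le\exp(-2t^{c_1}).$$

By the Borel-Cantelli lemma, $X_n^{n-2^j}$ is eventually constant in $j$. Call its final value $X_n^\infty$. Summing over dyadic scales gives (2.3). The limit sequence is a shift-covariant function of i.i.d. inputs, so it is stationary and ergodic.

In the network started at $m$, let $G_n^m$ be the estimate for slot $n$. The cost of that slot, with the control cost included, is

$$Z_n^m(\theta)=\Psi(\theta)+\sum_{e\in E_m\cup\dots\cup E_n}h_e\min\{(T_e-A_n)^+,v_n\}.$$

The $L^4$ norms of $G_n^{n-t}$ and $Z_n^{n-t}-\Psi$ are at most $(Bt)^C$. Hölder's inequality on each dyadic scale gives, after adjusting $c$ and $C$,

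$$\|G_n^{n-t}-G_n^\infty\|_2+\|Z_n^{n-t}-Z_n^\infty\|_2\le e^{-t^c},\qquad t\ge B^C,\tag{6.3}$$

uniformly in $\theta$.

By Lemma 6.1, $Z_n^m$ is Lipschitz in $\theta$ with an integrable constant. At any given $\theta$ there are almost surely no ties, by the proof of Lemma 6.4. The chains are then constant near $\theta$, and $Z_n^m$ is continuously differentiable there with gradient $G_n^m$. By dominated convergence, $\mathrm EZ_n^m$ is continuously differentiable with gradient $\mathrm EG_n^m$.

The uniform convergence in (6.3) shows that $J=\mathrm EZ_0^\infty$ is continuously differentiable, with gradient $\mathrm EG_0^\infty$. By (2.3), almost surely $G_n^0=G_n^\infty$ for all large $n$, and the ergodic theorem gives the strong law.

Finally, (6.3) gives $\|G_0^\infty\|_2\le B^C$. Since $G_j^1$ is independent of $G_0^\infty$,

$$\|\mathrm{Cov}(G_0^\infty,G_j^\infty)\|\le B^Ce^{-(j-1)^c},\qquad j-1\ge B^C.\tag{6.4}$$

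This proves the assertions about $\Gamma$. □

Now that the constants of Theorem 2.1 are fixed, we increase $C_0$ so that (6.3) and (6.4) imply

$$|\mathrm EY_n(\theta)-f(\theta)|\le\frac1N,\qquad\Big\|\sum_{|j|\le w}\mathrm{Cov}(Y_0(\theta^0),Y_j(\theta^0))-\Gamma\Big\|\le\frac{\Lambda^C}N.\tag{6.5}$$

For Theorem 3.1, replace $B$ by $BL$, so that $L\le\Lambda$. It suffices to bound the distance in (3.3) by $\Lambda^CN^{-c}$, since logarithms can be absorbed by reducing $c$. We may assume that $N\ge\Lambda^{C_1}$ for as large a constant $C_1$ as we need, because the bound is trivial otherwise. For the algorithm (3.1), put

$$z_n=\theta_n-\theta^0,\qquad\widetilde Y_n(\theta)=Y_n(\theta)-\mathrm EY_n(\theta),\qquad\xi_n=\widetilde Y_n(\theta_{n-w}).$$

Along each residue class modulo $w+1$, the $\xi_n$ are martingale differences. If the matrices $\Xi_l$ are $\mathcal F_{l-w}$-measurable with norms bounded by numbers $\beta_l$, Doob's inequality gives

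$$\mathrm E\max_n\Big|\sum_{l\le n}\Xi_l\xi_l\Big|^2\le4(w+1)\sum_l\beta_l^2\,\mathrm E|\xi_l|^2\le\Lambda^C\sum_l\beta_l^2.\tag{6.6}$$

**Lemma 6.6** *There are $n_1\le\Lambda^C$ and an event $\Omega_1$, of probability at least $1-\Lambda^CN^{-9}$, on which $|G_n|\le\Lambda^C$ for all $n<N$. For $n_1\le n<N$, we have $\widehat G_n=G_n$ and $\Delta_n\le\Lambda^C/n$ on $\Omega_1$, and*

$$G_n=f(\theta_{n-w})+\xi_n+r_n,\qquad\mathrm E[|r_n|;\Omega_1]\le\Lambda^C/n.\tag{6.7}$$

**Proof.** Remove from $\Omega_0$ the exceptional events of Lemma 6.5 for all $w\le n<N$. For $n\ge2(w+L)$, recursion (3.1) gives

$$\Delta_n\le\frac a{n-w}\sum_{l=n-w-L}^{n-1}|\widehat G_l|.\tag{6.8}$$

Because of the cap, $\Delta_n\le\Lambda^Cn^{-1/2}$.

By Lemma 6.4, choose $\varepsilon_0=\Lambda^{-C}$ such that $\mathrm P\{g_n(\theta)\le\varepsilon_0\}\le1/2$ for all $\theta$. For $n$ beyond some $n_0\le\Lambda^C$, the right side of (6.2) is less than $\varepsilon_0$. The event $\{g_n(\theta_{n-w})>\varepsilon_0\}$ belongs to $\mathcal F_{n+1}$, and has conditional probability at least $1/2$ given $\mathcal F_{n-w}$. Except with probability $N^{-10}$, it therefore occurs at least once in every interval of $(w+1)\lceil11\log_2N\rceil$ indices in $[n_0,N)$. Removing this exception defines $\Omega_1$.

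At such an index $n'$, Lemma 6.5 and (C) show that every task ending after $A_{n'}$ has root at least $n'-M$. Hence, on $\Omega_1$, every task ending in slot $n<N$ has root at least $n-\Lambda^C$. This is trivial for the initial slots. By Lemma 6.2, its chain involves only the last $\Lambda^C$ customers. Thus $|G_n|\le\Lambda^C$. It follows that the cap is inactive beyond some $n_1\le\Lambda^C$, and that (6.8) improves to $\Delta_n\le\Lambda^C/n$.

Apply Lemma 6.5 again. On $\Omega_1$, we have $|G_n-Y_n(\theta_{n-w})|\le\Lambda^C/n$ unless $g_n(\theta_{n-w})\le\Lambda^C/n$. This last event has probability at most $\Lambda^C/n$, by Lemma 6.4, and both estimates are bounded by $\Lambda^C$ on $\Omega_1$. Together with (6.5), this proves (6.7). □

**Proof of Theorem 3.1:**

Lemma 6.6 with $N=n+1$ shows that $\sum_n\mathrm P\{\widehat G_n\ne G_n\}<\infty$, so the cap acts finitely often. The bound on $\Sigma$ follows from (3.2), (A6) and Theorem 2.1. We prove (3.3) in three steps.

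(i) *Localization.* Let $k<k'$ be consecutive update times in $[n_1,N]$. Projection is nonexpansive, so on $\Omega_1$,

$$|z_{k'}|^2\le|z_k|^2-\frac{2a}{k'}\sum_{l=k}^{k'-1}\langle z_k,G_l\rangle+\frac{\Lambda^C}{k^2}.$$

Here $|z_k-z_{l-w}|\le\Delta_l\le\Lambda^C/l$. Multiply by $k'^{2\gamma}$, and use (6.7), (A6) and $k'^{2\gamma}-k^{2\gamma}\le2\gamma(k'-k)k^{2\gamma-1}$. This gives

$$k'^{2\gamma}|z_{k'}|^2-k^{2\gamma}|z_k|^2\le\sum_{l=k}^{k'-1}\Big(-2a\,l^{2\gamma-1}\langle z_{l-w},\xi_l+r_l\rangle+\Lambda^Cl^{2\gamma-2}\Big).$$

Sum over observation periods. Since $\gamma\le1/8$, bounds (6.6) and (6.7) yield

$$\mathrm E\Big[\max_{n\le N}n^{2\gamma}|z_n|^2;\Omega_1\Big]\le\Lambda^C.$$

Put $n_2=\lceil N^{\gamma/2}\rceil$ and $\delta=N^{-\gamma^2/4}$. Let $\Omega_2$ be the part of $\Omega_1$ on which $|z_n|\le\delta$ for $n_2\le n\le N$. Markov's inequality gives $\mathrm P(\Omega_2^c)\le\Lambda^C\delta^2$. By the choice of $C_1$, both $n_2$ and $1/\delta$ exceed the fixed powers of $\Lambda$ needed below.

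(ii) *Linearization.* On $\Omega_2$, no projection acts at times in $(n_2,N]$, by (A5). If $k\le n<k'$ are the update times surrounding $n$, put

$$\tilde z_n=z_n-\frac a{k'}\sum_{l=k}^{n-1}G_l.$$

On $\Omega_2$, we have $|\tilde z_n-z_n|\le\Lambda^C/n$ for $n_2\le n\le N$, and $\tilde z_{n+1}=\tilde z_n-aG_n/k'$ for $n_2\le n<N$. By (6.7) and (A5),

$$\tilde z_{n+1}=\Big(I-\frac{aH}n\Big)\tilde z_n-\frac an(\xi_n+r_n'),\qquad|r_n'|\le|r_n|+\frac{\Lambda^C}n+B\delta|z_n|.$$

Let $\Phi_{n,l}=\prod_{j=l}^{n-1}(I-aH/j)$. By (A6), $\|\Phi_{n,l}\|\le(l/n)^{1/2+\gamma}$ for $n_2\le l\le n$. We have

$$\tilde z_n=\Phi_{n,n_2}\tilde z_{n_2}-\sum_{l=n_2}^{n-1}\frac al\Phi_{n,l+1}\xi_l-\sum_{l=n_2}^{n-1}\frac al\Phi_{n,l+1}r_l'.\tag{6.9}$$

Put $\omega_n=N^{\gamma/2}n^{-(1+\gamma)/2}$ and $\mu=\max_{n_2\le n\le N}\mathrm E[|z_n|;\Omega_2]/\omega_n$. The expected norms on $\Omega_2$ of the three terms in (6.9) are at most

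$$\Lambda^C\omega_nn^{-\gamma/2},\qquad\Lambda^Cn^{-1/2},\qquad\Lambda^Cn^{-1/2-\gamma}+\Lambda^C\delta\mu\,\omega_n,$$

respectively. Since $n^{-1/2}\le\omega_n$, we get $\mu\le\Lambda^C+\Lambda^C\delta\mu$, and so $\mu\le2\Lambda^C$. Taking $n=N$ gives

$$\mathrm E\Big[\Big|\sqrt Nz_N+\sum_{l=n_2}^{N-1}\Xi_l\xi_l\Big|;\Omega_2\Big]\le\Lambda^C\delta,\qquad\Xi_l=\frac{a\sqrt N}l\Phi_{N,l+1}.\tag{6.10}$$

The norm of $\Xi_l$ is at most $\beta_l=2aN^{-\gamma}l^{\gamma-1/2}$. This sequence decreases, and

$$\sum_{l<N}\beta_l^2\le\Lambda^C,\qquad\sum_{l<N}\beta_l^3\le\Lambda^CN^{-3\gamma}.$$

By Lemma 6.4 and step (i), for $n_2\le l<N$,

$$\mathrm E|\xi_l-\widetilde Y_l(\theta^0)|^2\le\Lambda^C\,\mathrm E|z_{l-w}|^{1/4}\le\Lambda^C\delta^{1/4}.$$

These differences have the same martingale structure as the $\xi_l$. By the first inequality of (6.6), the sum in (6.10) is therefore within $\Lambda^C\delta^{1/8}$ in $L^2$ of

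$$S=\sum_{l=n_2}^{N-1}\Xi_l\widetilde Y_l(\theta^0).$$

(iii) *Normal approximation.* The summands of $S$ are centered and $w$-dependent. Divide their indices alternately into long blocks of length $w\lceil N^\gamma\rceil$ and short blocks of length $w$, beginning with a long one. Since $\beta_l$ decreases, the sum over all short blocks has second moment at most $\Lambda^CN^{-\gamma}$. The long block sums are independent, and their third absolute moments add up to at most

$$(w\lceil N^\gamma\rceil)^2\Lambda^C\sum_l\beta_l^3\le\Lambda^{C'}N^{-\gamma}.$$

Convolving a 1-Lipschitz function with $\mathcal N(0,\varepsilon^2I)$ changes it by at most $\varepsilon\sqrt d$, and makes its third directional derivatives at most $C\varepsilon^{-2}$. Replace the long block sums one at a time by normal vectors with the same covariances, using Taylor's formula, and take $\varepsilon=N^{-\gamma/3}$. This shows that $S$ is within $\Lambda^CN^{-\gamma/3}$, in $d_{BL}$, of a centered normal vector whose covariance is within $\Lambda^CN^{-\gamma/2}$ of $\mathrm{Cov}\,S$.

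To identify this covariance, note that

$$\|\Xi_{l+1}-\Xi_l\|\le\Lambda^C\beta_l/l,\qquad\Phi_{N,l+1}=(l/N)^{aH}\big(I+O(\Lambda^C/l)\big).$$

The indices within $w$ of either end contribute at most $\Lambda^CN^{-2\gamma}$. By (6.5),

$$\mathrm{Cov}\,S=\frac{a^2}N\sum_{l=n_2}^{N-1}(l/N)^{aH-I}\,\Gamma\,(l/N)^{aH-I}+O(\Lambda^CN^{-c}).$$

The integrand in (3.2) has norm at most $\Lambda^Ct^{2\gamma-1}$, and its derivative has norm at most $\Lambda^Ct^{2\gamma-2}$. The Riemann sum is thus within $\Lambda^C(n_2^{-1}+(n_2/N)^{2\gamma})$ of $\Sigma$.

Finally, centered normal laws with covariances $\Sigma_1,\Sigma_2$ are at distance at most

$$\sqrt d\,\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|\le\sqrt d\,\|\Sigma_1-\Sigma_2\|^{1/2}.$$

Hence $d_{BL}(S,\mathcal N(0,\Sigma))\le\Lambda^CN^{-c}$. Steps (i) and (ii), with the symmetry of the normal law, give (3.3). □

**Proof of Proposition 2.1:**

(i) Discard the stations that are never visited. A generalized Jackson network can be generated by giving each station an independent i.i.d. list of pairs (uniform variable, destination), the $j$th service begun there using the $j$th pair. Read successive routes from these lists, always taking the first unread pair. This yields i.i.d. routes with independent uniforms, whose concatenation restores the lists. The representation of Section 2 thus gives the correct queue length process, although a physical customer need not follow the route that it brings.

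Suppose that only customers up to $n$ have arrived and only their tasks have been completed. The number of arrivals at station $i$ is then at most the number of their tasks at $i$. No task of a later customer can therefore be the first to start prematurely. We may thus add arrival $n$ to the starting sets of the tasks in $E_n$, and (M1) holds.

If (M2) failed, take the first task that is never completed, in the order of customers and route positions. Let it be $j$th on its station's list. The earlier tasks on that list are completed, and the transitions preceding all these $j$ tasks on their routes occur. The task therefore starts, which is a contradiction.

For (M3), the completed routes add the same number to a station's arrival count, completion count and list indices.

By the Markov property, the route length exceeds $j\lceil2B\rceil$ with probability at most $2^{-j}$. Together with $\mathrm Ee^{y(u)/(Bt)}\le2^{1/t}$ for $t\ge1$, this gives (A2) with constant $B^C$.

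For (A4), feed $b\ge B$ customers at deterministic intervals $\eta=1-1/(2B^2)$, with durations $\bar x_e$. Take $N=b$ in the definition of $\Lambda$. The mean duration $\bar m_i$ at station $i$ lies in $[1/(2B),B]$, the lower bound coming from the bounded density. The load condition gives

$$\lambda_i/\eta-\kappa_i/\bar m_i\le-1/(2B^2).$$

Let $Q(t)$ be the row vector of the numbers of customers at the stations, and put $U(t)=Q(t)(I-\mathbf p)^{-1}$. Then $U=Q+U\mathbf p$. An external arrival changes $U_i$ by $\lambda_i$ plus a centered term. A completion at station $j$ changes it by $-1\{i=j\}$ plus a centered term. These centered terms are bounded by $B$, and are i.i.d. along each list.

With probability at least $1-b^{-4}$, there are at most $\Lambda^Cb$ tasks, and (B) holds for the durations and the centered terms. Work on this event. The tasks completed at station $j$ in a time interval differ from a run of consecutive list entries by at most $2\kappa_j$ tasks. If the interval has length $\ell$, their number $q_j$ satisfies

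$$\bar m_jq_j\le\kappa_j\ell+\Lambda^C\sqrt{q_j+1},$$

so $q_j\le\Lambda^C(\ell+1)$. If all servers of station $i$ are busy throughout the interval, we also have $\bar m_iq_i\ge\kappa_i\ell-\Lambda^C\sqrt{\ell+1}$. Over such an interval, $U_i$ increases by at most

$$-\ell/(2B^2)+\Lambda^C\sqrt{\ell+1}\le\Lambda^{C'}.$$

Let $\bar U_i=\sup_tU_i(t)$. Whenever a server of station $i$ is idle, $U_i\le\kappa_i+(\bar U\mathbf p)_i$. It follows that $\bar U\le\Lambda^C\mathbf 1+\bar U\mathbf p$. Multiplying by the nonnegative matrix $(I-\mathbf p)^{-1}$ gives $\max_i\bar U_i\le\Lambda^C$.

After the last arrival, $U$ ends at zero. The numbers $q_i$ of remaining completions therefore satisfy $q_i\le\bar U_i+\Lambda^C\sqrt{1+\max_jq_j}$. Hence at most $\Lambda^C$ tasks remain, each of duration at most $\Lambda^C$, and the network clears by time $\eta b+\Lambda^C$.

On the exceptional event, the clearing time is at most $b$ plus the total duration of all tasks. By the Cauchy-Schwarz inequality, this contributes at most $B^C$ to the mean. Simultaneous arrivals are cleared no later, by Lemma 6.1. Thus

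$$s_b\le\eta b+(B\log b)^C\le b-1$$

for $b=\lceil B^{C'}\rceil$ with $C'$ large enough.

(ii) Conditions (M1)–(M3) follow directly from the precedence constraints. The clearing time of a group of consecutive customers is the longest path from the first task of its first customer to the last task of its last customer. The blocking constraints give a path from $(n,K)$ to $(n+R,1)$. Concatenating paths yields $s_{j(b+R)}\ge js_b$, and so $s_b\le\rho(b+R)$. Take $b=\lceil(R+1)/(1-\rho)\rceil$. □

**Proof of Theorem 4.1:**

(i) Use the preceding lemmas with horizon $2N$ and the original $B$. Put $j_N=\lceil\log^2N\rceil$ and $L_N=j_N(w+1)$. Fix $k\le N$, and freeze the parameter at $\theta_k$ from slot $k$ onwards. The resulting network coincides with the actual one until the next update.

Apply Lemmas 6.4 and 6.5 to the frozen network at $n=k+j(w+1)$, for $1\le j\le j_N$. Here $\Delta_n=0$. Except with probability $\Lambda^CN^{-10}$, each of these customers finds the frozen network empty exactly when it finds $\mathcal Y_n(\theta_k)$ empty.

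Given $\mathcal F_k$, the latter events are independent. By (2.3), each has probability at least $\pi_0/2$ for large $N$. The probability of no update in $(k,k+L_N]$ is therefore at most

$$(1-\pi_0/2)^{j_N}+\Lambda^CN^{-10}=o(1/N).$$

With probability tending to one, the emptying rule thus agrees up to slot $N$ with the rule that also forces an update whenever an observation period reaches $L_N$ customers. Apply Theorem 3.1 to this rule. Since $L_N$ is bounded by a power of $\log N$, the right side of (3.3) tends to zero.

(ii) By Jackson's formula [12],

$$J(\theta)=\sum_{i=1}^K\Big(\frac{\theta^{(i)}}{1-\theta^{(i)}}+\frac1{\theta^{(i)}}\Big).$$

The minimizer is $\theta^0=(1/2,\dots,1/2)$. The Hessian is at least $32I$ on $D$, with equality at $\theta^0$. With Proposition 2.1, this shows that (A1)–(A6) hold with $B=(2K)^C$ and $\gamma=1/8$. Theorem 3.1 gives the first assertion.

Customer $n+1$ can find the line empty only if $v_n$ is at least the total service time of customer $n$. Under any choice of parameters, that total is at least a sum of $K$ independent exponential variables of mean $1/4$, independent of $v_n$. The probability is therefore at most $(4/5)^K$. Summing over $n<N$ completes the proof. □
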